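# The Price of Not Guessing: Many Actions, Unequal Samples and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker holds a mixed action, the pseudo prior, and data on past payoffs. As in Schlag (2025), they insist that using the data must not lower their expected payoff in any environment. We determine how well they can still learn. For any number of actions, any sample sizes and any pseudo prior we give a formula for the smallest attainable maximal regret, correct up to universal constant factors. A linear rule attains it, and no rule, linear or not, beats it by more than a constant factor. The formula extends to covariates and to any tolerated loss. It shows that the costs of different comparisons add up, so learning can be impossible even when every two-way comparison is easy.

Keywords: non-guessing rules, minimax regret, treatment choice, unbalanced samples, imitation

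## 1 Introduction

Data can make a decision worse. Schlag (2025) proposes to exclude this. He calls a rule non-guessing if, in every environment, its expected payoff is at least that of a given mixed action $q$, the pseudo prior. For two actions he finds the best linear rule with this property.

Whether the proposal is useful depends on what it costs. Ignoring the data is non-guessing, so the question is how close such a rule can come to the best action. We answer this for any finite set of actions and any sample sizes.

The answer is built from two-way comparisons. Split the actions into two camps. Suppose that the camp containing action $a$ has weight at most $2^{-L}$ under $q$, and that one of the two camps was observed only $s$ times in total. Then $a$ needs a lead of order $\sqrt{L/s}$ before a non-guessing rule can favor it. Let $s_a(L)$ be the smallest such $s$. We prove that minimax regret among non-guessing rules has the order of

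$$\max_a\ \min\Big\{1,\sum_{L=1,2,4,\dots}\sqrt{L/s_a(L)}\Big\}.$$

The constants do not depend on the number of actions, the sample sizes or the pseudo prior.

Two features of this formula have no counterpart with two actions. First, what counts is the total sample size of a camp, so a good rule pools observations of different actions. Second, the terms are added, whereas a single hypothesis test would only reveal the largest.

We then show that one rule is nearly best against every action at once. We find the order of the total sample size needed to reach a given regret. We also determine the whole trade-off between regret and the largest loss relative to $q$, with or without covariates. With covariates, treating each group separately can be worse than optimal by an unbounded factor.

### 1.1 Related Literature

The closest paper is Schlag (2025), which introduces non-guessing and almost non-guessing rules. Its optimality theorem concerns two actions and linear rules. It leaves aside the selection among almost non-guessing rules and handles covariates group by group. The criterion goes back to absolute expediency (Lakshmivarahan & Thathachar, 1973, Börgers et al., 2004) and to improving imitation rules (Schlag, 1998).

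Minimax regret without this constraint is the subject of the treatment choice literature (Manski, 2004). There are exact solutions in symmetric designs (Schlag, 2006, Stoye, 2009, Chen & Guggenberger, 2025), upper bounds (Manski & Tetenov, 2016), numerical methods (Guggenberger & Huang, 2025) and asymptotic results (Joo, 2025). The quantity $B$ below appears as a lower bound for subgaussian payoffs in Xiao et al. (2021).

Online learning studies the trade-off between regret to the best action and regret to a benchmark (Even-Dar et al., 2008, Lattimore, 2015). Safe policy improvement bounds the loss against a baseline with high probability (Laroche et al., 2019). These papers allow a positive loss against the benchmark, whereas our main case allows none in expectation.

Our construction borrows several ideas. Its basic step is proportional imitation (Schlag, 1998), analyzed with the logarithmic potential of Cesa-Bianchi et al. (2007). For balanced samples without covariates these two already give the upper bound. Nested updates with several speeds appear in Martin et al. (2022), Mertikopoulos & Sandholm (2024) and the chaining algorithms of Cesa-Bianchi et al. (2017). Sums over doubly exponential levels are familiar from generic chaining (Talagrand, 2021). What is new is the formula, the ladder of pooled actions that attains it, and the matching lower bound.

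Section 2 sets up the model and Section 3 shows why exact dominance must be given up. Section 4 contains the main results, Section 5 adds covariates and Section 6 concludes. The theorems are proved in the appendix.

## 2 The Model

There is a set $A$ of $n\ge2$ actions. An environment $G$ assigns to each action $a$ a distribution with finite support in $[0,1]$ and mean $\mu_a^G$. The data set contains $m_a\ge1$ payoffs of each action $a$, all drawn independently. Let $m=\sum_a m_a$. We write $(j)$ for the action with the $j$th smallest sample size, so $m_{(1)}\le\dots\le m_{(n)}$. The pure action $a$ is identified with the unit vector $e_a\in\Delta A$.

A rule $f$ maps data sets to $\Delta A$. Let $F^G$ be its expectation under $G$.

**Definition 1** *Given $q\in\Delta A$ and $\varepsilon\ge0$, a rule is $\varepsilon$-non-guessing under $q$ if $F^G\cdot\mu^G\ge q\cdot\mu^G-\varepsilon$ for all $G$. It is non-guessing if this holds with $\varepsilon=0$.*

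A non-guessing rule never chooses an action with $q_a=0$ (Schlag, 2025, Proposition 4). Our theorems therefore assume that $q$ has full support when $\varepsilon=0$. For $\varepsilon>0$ any $q$ is allowed.

The regret of $f$ against $a$ and its maximal regret are

$$R_a(f)=\sup_G\,(\mu_a^G-F^G\cdot\mu^G),\qquad R(f)=\max_aR_a(f).$$

Let $R^*(q,\varepsilon)$ be the infimum of $R(f)$ over all rules that are $\varepsilon$-non-guessing under $q$.

We describe rules by randomized procedures, the rule being the expected output given the data. A rule is linear if it is affine in each observed payoff. Any procedure becomes linear if each payoff $x$ is first replaced by an independent Bernoulli$(x)$ draw (Schlag, 2003). It then performs under $G$ as it did in the binary environment with the same means. Hence all our upper bounds are attained by linear rules.

The letters $c$ and $C$ denote positive universal constants, and $x\asymp y$ means $cy\le x\le Cy$.

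## 3 First Insights

With two actions one linear non-guessing rule is best in every environment. This fails in the simplest problem with three.

**Proposition 2** *Let $n=3$, let each action be observed once and let $q$ be uniform. No rule does at least as well as every linear non-guessing rule in every environment.*

**Proof.** On binary data, consider choosing uniformly among the actions with the highest payoff. Then $F_1-F_2=(\mu_1-\mu_2)(1-\mu_3/2)$, and similarly for the other pairs. With $d=\max_a\mu_a-\min_a\mu_a$, the gain over $q$ is

$$\tfrac13\sum_{a<b}(F_a-F_b)(\mu_a-\mu_b)\ge d^2/6.$$

Now break ties between exactly two successes cyclically, so that 1 beats 2, 2 beats 3 and 3 beats 1. The expected payoff changes by $\frac12(\mu_1-\mu_2)(\mu_2-\mu_3)(\mu_1-\mu_3)$, which is at most $d^3/8$ in absolute value. So the linear version of the cyclic rule is non-guessing, and so is that of the reversed cycle.

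The first rule surely chooses 1 in the binary environment $(1,\frac12,0)$. The second surely chooses 2 in $(\frac12,1,0)$. No rule does both, since the data $(1,1,0)$ can occur in either. ■

We therefore compare rules by their regret.

## 4 Data Sets with Any Number of Actions

### 4.1 The Price

A *camp* is a set $S\subseteq A$. Let $q(S)=\sum_{b\in S}q_b$, $m(S)=\sum_{b\in S}m_b$ and

$$s(S)=\min\{m(S),\,m(A\setminus S)\}.$$

A *level* is a number $L\in\{1,2,4,8,\dots\}$. Sums over $L$ always run over levels.

**Definition 3** *With $\min\emptyset=\infty$, let*

$$s_a(L)=\min\{s(S):a\in S,\ q(S)\le2^{-L}\},\qquad B=\min\Big\{1,\ \max_j\sqrt{\ln(j+1)/m_{(j)}}\Big\}.$$

*The price of action $a$ at tolerance $\varepsilon$ is*

$$\Gamma_a(\varepsilon)=\min\Big\{1,\sum_{L:\ 2^L\varepsilon\le3B}\sqrt{L/s_a(L)}\Big\}.$$

*We write $\Gamma_a=\Gamma_a(0)$.*

The function $s_a$ is nondecreasing. It is finite exactly when $q_a\le2^{-L}$, and then $m_{(1)}\le s_a(L)\le m_a$. So $\Gamma_a=0$ if $q_a>\frac12$, and otherwise

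$$\tfrac12\min\Big\{1,\sqrt{\log_2(1/q_a)/m_a}\Big\}\le\Gamma_a\le4\sqrt{\log_2(1/q_a)/m_{(1)}}.\tag{1}$$

**Theorem 4** *For any number of actions, any sample sizes, any pseudo prior and any $\varepsilon\ge0$,*

$$R^*(q,\varepsilon)\asymp B+\max_a\Gamma_a(\varepsilon).$$

*Moreover, $R^*(q,0)\asymp\max_a\Gamma_a$.*

At $\varepsilon=1$ there is no constraint, so $B$ is the order of ordinary minimax regret. A positive tolerance removes the high levels from the sum.

Here is why the terms add up. Start where all actions are equally good. A camp of weight $2^{-L}$ is rarely chosen there, and it is still rarely chosen after it is given a lead of order $\sqrt{L/s}$. So the rule has gained almost nothing over $q$, and the constraint remains almost binding. The argument can then be repeated from this new environment with a lower level. Each repetition increases the lead of $a$.

The rule that attains the bound uses half of the data to nominate an action $a$. It then writes $q$ as a mixture of $e_a$ and a ladder of mixed actions, one for each level. Higher rungs have less weight but come with better bounds on the error in estimating their payoffs. The other half of the data is used to move weight along the ladder, in steps that never lower expected payoff.

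### 4.2 A Nearly Best Rule

One might expect that lowering regret against one action requires raising it against another. Among non-guessing rules this conflict largely disappears. Let

$$\sigma=\Big(\sum_bq_b^2/m_b\Big)^{1/2},\qquad\chi=\min\Big\{1,\sum_be^{-m_b/5}\Big\}.$$

**Theorem 5** *(i) Every non-guessing rule $f$ satisfies $R_a(f)\ge c\,\Gamma_a$ for every action $a$.*

*(ii) There is a linear non-guessing rule $f^*$ with $R_a(f^*)\le C(\Gamma_a+\sigma+\chi)$ for every action $a$.*

Thus $R_a(f^*)\le C(R_a(f)+\sigma+\chi)$, even if the non-guessing rule $f$ was designed with only action $a$ in mind.

The term $\sigma$ is twice the largest possible standard error of the estimated payoff of $q$. If the sample is balanced, or if $q_b=m_b/m$ for all $b$, then $\sigma\le\Gamma_a$ whenever $q_a\le\frac12$. The term $\chi$ is exponentially small in the sample sizes.

### 4.3 Some Examples

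Suppose that an action with the least weight is also one with the fewest observations. Then (1) gives

$$R^*(q,0)\asymp\min\Big\{1,\sqrt{\log_2(1/\min_aq_a)/m_{(1)}}\Big\}.$$

This covers balanced samples, the uniform pseudo prior and the pseudo prior $q_a=m_a/m$ of social learning. The same formula always holds for two actions. The next two examples show what it misses.

**Example 6 (Pooling)** A new action has weight $2^{-\ell}$ with $\ell\ge1$. The remaining weight is shared equally by $k$ old actions. Each old action has $m_0$ observations and the new one has $km_0$. A camp of weight at most $\frac12$ omits at least half of the old actions. So the price of the new action has order $\min\{1,\sqrt{\ell/(km_0)}\}$. The old actions count as one action observed $km_0$ times, although their means may all differ.

**Example 7 (Prices add up)** Let $A=\{0,\dots,n-1\}$ and $m_j=n^22^j$. Let $q_j=2^{-2^j}$ for $j\ge1$, with the remaining weight on action 0. Then $B\le1/n$.

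A nonempty camp $S$ of weight at most $\frac12$ has a smallest member $i\ge1$. Hence $\log_2(1/q(S))\le2^i$ and $s(S)\ge m_{i-1}$. So no single split has a price above $\sqrt2/n$.

Yet for each $0\le j\le n-2$ the camp $\{j+1,\dots,n-1\}$ shows that $s_{n-1}(2^j)\le n^22^{j+1}$. Hence $\Gamma_{n-1}\ge(n-1)/(\sqrt2n)\ge\frac13$. As $n$ grows, ordinary minimax regret vanishes, while the maximal regret of every non-guessing rule stays above a positive constant. Such a gap needs very uneven weights, since $\Gamma_a$ has only about $\log_2\log_2(1/q_a)$ terms.

**Example 8 (A status quo)** Let $q=e_{a_0}$ and $\varepsilon>0$. Then $s_a(L)=\min\{m_a,m_{a_0}\}$ for all $a\ne a_0$ and all $L$. Therefore

$$R^*(q,\varepsilon)\asymp B+\min\Big\{1,\sqrt{\ln(1+B/\varepsilon)/m_{(1)}}\Big\}.$$

### 4.4 Choosing the Pseudo Prior or the Sample

For any sample sizes, some pseudo prior makes not guessing cost only a constant factor. The one we give favors the actions that were observed least.

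**Corollary 9** *If $q_{(j)}=\frac1{j(j+1)}$ for $j<n$ and $q_{(n)}=\frac1n$, then $R^*(q,0)\asymp B$.*

**Proof.** Each member $(i)$ of a camp with weight at most $2^{-L}$ satisfies $(i+1)^2>2^L$. So at least $2^{L/2}/2$ actions lie outside any such nonempty camp. Hence, for $B<1$,

$$\Gamma_{(j)}\le\sum_{L\le2\log_2(j+1)}\sqrt{L/m_{(j)}}+\sum_L\sqrt{2L\,2^{-L/2}/m_{(1)}}\le CB.$$

For $B=1$ the bound is trivial. Now apply Theorem 4. ■

Next we fix the pseudo prior and choose the sample sizes.

**Corollary 10** *Let $\ell_a=\log_2(1/q_a)$. For $0<r\le c$, the smallest total sample size with which $R^*(q,0)\le r$ can be achieved has order $r^{-2}\sum_a\ell_a$.*

**Proof.** By (1) and Theorem 4, every action with $q_a\le\frac12$ needs $m_a\ge c\ell_a/r^2$. These actions account for at least half of $\sum_a\ell_a$.

Conversely, let $m_a=\lceil\kappa(\ell_a+q_a\max_b\ell_b)\rceil$. If $a\in S$ and $q(S)\le\frac12$, then both $S$ and its complement have at least $\kappa\ell_a/2$ observations. So $\Gamma_a\le4\sqrt{2/\kappa}$, and $\kappa=C/r^2$ suffices. The total sample size is at most $(2\kappa+1)\sum_a\ell_a$, because $\sum_a\ell_a\ge n$. ■

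## 5 Including Covariates

Now let there be finitely many groups $g$ with known population shares $\omega_g>0$. Each cell $(g,b)$ has its own payoff distribution and $m_{gb}\ge1$ observations, and $m=\sum_{g,b}m_{gb}$. A policy $p$ specifies $p_g\in\Delta A$ for each group and earns

$$\langle p,\mu\rangle=\sum_g\omega_g\,p_g\cdot\mu_g.$$

The pseudo prior is a policy, and Definition 1 refers to this population payoff. Regret $R_t$ is measured against pure policies $t$, which assign an action $t_g$ to each group, and $R=\max_tR_t$.

Let $B_g$ be the quantity $B$ of group $g$, and put $B=\sum_g\omega_gB_g$. Given $t$, let $s_g(L)$ be the quantity $s_{t_g}(L)$ of group $g$. For $z$ with coordinates $z_g\in[0,1]$ define

$$r_L(z)=\Big(\sum_g\frac{\omega_g^2z_g^2}{s_g(L)}\Big)^{1/2},\qquad\Gamma_t(\varepsilon)=\min_z\Big\{\sum_g\omega_g(1-z_g)+\sum_{L:\ 2^L\varepsilon\le3B}\sqrt L\,r_L(z)\Big\}.\tag{2}$$

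In words, a share $1-z_g$ of group $g$ is left at the pseudo prior, and sampling errors in the rest average out across groups. With one group, (2) reduces to Definition 3.

**Theorem 11** *For any groups, shares, sample sizes, pseudo prior and $\varepsilon\ge0$,*

$$R^*(q,\varepsilon)\asymp B+\max_t\Gamma_t(\varepsilon).$$

**Example 12** Take $k$ equally large groups, two actions and $m_0$ observations per cell. Let the second action have weight $2^{-\ell}$ in each group, where $1\le\ell\le m_0$. Applying a separate non-guessing rule in each group gives maximal regret at least $c\sqrt{\ell/m_0}$. By Theorem 11 the optimum has order $\sqrt{(1+\ell/k)/m_0}$. Once $k\ge\ell$, not guessing costs only a constant factor.

## 6 Conclusion

We have determined the order of the regret that a decision maker must accept in order to be sure that data does no harm on average. Our constants are large and have not been optimized. We do not identify an exactly minimax rule, and we do not know whether the additive terms in Theorem 5 can be removed.

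## 7 Appendix

We work in the model of Section 5 and drop the superscript $G$. Define

$$\|h\|^2=\sum_{g,b}m_{gb}h_{gb}^2,\qquad\|d\|_*^2=\sum_{g,b}\frac{\omega_g^2d_{gb}^2}{m_{gb}},$$

$$\sigma=\|q\|_*,\qquad\chi=\sum_g\omega_g\min\Big\{1,\sum_be^{-m_{gb}/5}\Big\}.$$

We will use the bounds

$$m_{g,(1)}^{-1/2}\le2B_g,\qquad\sigma\le2B,\qquad\chi\le4B.\tag{3}$$

The first is immediate and implies the second. For the third only groups with $B_g<\frac14$ need attention. There $\kappa=1/(5B_g^2)>2$, and

$$\sum_be^{-m_{gb}/5}\le\sum_{j\ge1}(j+1)^{-\kappa}\le2/\kappa\le4B_g.$$

### 7.1 A Non-Guessing Rule for a Given Candidate

The first lemma provides the rungs of the ladder. It concerns a single group.

**Lemma 13** *For each action $a$ and level $L$ there is $\pi(L)\in\Delta A$ with $\pi(L)\le2^Lq$ coordinatewise such that:*

- *$\pi(L)=e_a$ if $s_a(L)=\infty$;*
- *$\pi(L)_b\le m_b/s_a(L)$ for all $b$ otherwise.*

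**Proof.** If $s_a(L)=\infty$ then $q_a>2^{-L}$, so $e_a$ works. Otherwise let $s=s_a(L)$,

$$x_b=\min\{q_b,\ 2^{-L}m_b/s\},\qquad H=\{b:x_b<q_b\}.$$

Since $q_a\le2^{-L}$ and $s\le m_a$, we have $a\notin H$.

If $m(H)\ge s$, then $\sum_bx_b\ge2^{-L}$. If $m(H)<s$, then the camp $S=A\setminus H$ contains $a$ and has $s(S)<s$. By the minimality of $s$ we get $\sum_bx_b\ge q(S)>2^{-L}$. In both cases $\pi(L)=x/\sum_bx_b$ works. ■

**Proposition 14** *Let $q$ be any policy and $t$ a pure policy with $q_{g,t_g}>0$ for all $g$. There is a rule $f^t$ that is non-guessing under $q$, uses only the first $\lfloor m_{gb}/2\rfloor$ observations of each cell, and satisfies*

$$R_t(f^t)\le156\,(\Gamma_t(0)+\sigma+\chi).$$

**Proof.** *Step 1: the ladder.* Let $z$ attain the minimum in (2) for $\varepsilon=0$. Write $r_L=r_L(z)$ and $L_k=2^{k-1}$. The sequence $r_{L_k}$ is nonincreasing and eventually zero. Let $K$ be the smallest $k\ge1$ with $r_{L_k}=0$.

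If $z_g>0$, the objective in (2) is differentiable in $z_g$ with a nonpositive derivative. Hence

$$\sum_{1\le k<K}\frac{\sqrt{L_k}\,\omega_gz_g}{r_{L_k}\,s_g(L_k)}\le1.\tag{4}$$

This also holds when $z_g=0$.

For $1\le k\le K$ let $\pi_{k,g}$ be given by Lemma 13 for group $g$, action $t_g$ and level $L_k$. Set

$$w_k=4^{-L_k}=2^{-2^k},\qquad w_0=1-\sum_{k=1}^Kw_k\ge\tfrac12.$$

Since $\sum_{k\ge1}w_k2^{L_k}<1$, the vector $\pi_{0,g}=(q_g-\sum_{k\ge1}w_k\pi_{k,g})/w_0$ lies in $\Delta A$. It satisfies $\pi_{0,g}\le2q_g$. Define policies $v_0,\dots,v_K$ by

$$v_{k,g}=z_g\pi_{k,g}+(1-z_g)q_g.$$

Then $\sum_kw_kv_k=q$ and $v_{K,g}=z_ge_{t_g}+(1-z_g)q_g$.

The $v_k$ will stay fixed while the weights change. For any positive weights summing to one, put

$$P_k=\sum_{j\ge k}w_j,\qquad u_k=\frac1{P_k}\sum_{j\ge k}w_jv_j,\qquad d_k=u_{k+1}-v_k\quad(k<K).$$

Then

$$u_{k+1}-u_k=\frac{w_k}{P_k}d_k,\qquad v_k-u_k=-\frac{P_{k+1}}{P_k}d_k.\tag{5}$$

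*Step 2: bounds that hold for all weights.* Let $1\le k<K$. If $s_g(L_k)=\infty$ then $d_{k,g}=0$. Otherwise each $\pi_{j,g}$ with $j\ge k$ has $b$th coordinate at most $m_{gb}/s_g(L_k)$. This includes the case $\pi_{j,g}=e_{t_g}$, because $s_g(L_k)\le m_{g,t_g}$. Together with $\sum_b|d_{k,gb}|\le2z_g$, this gives

$$|d_{k,gb}|\le\frac{z_gm_{gb}}{s_g(L_k)},\qquad\|d_k\|_*\le\rho_k:=\sqrt2\,r_{L_k}.\tag{6}$$

For $k=0$ we have $d_{0,g}=z_g(\pi'-\pi_{0,g})$, where $\pi'$ is a mixture of $\pi_{1,g},\dots,\pi_{K,g}$. If $s_g(1)=\infty$, then $\pi'=e_{t_g}\le2q_g$, so $|d_{0,gb}|\le2q_{gb}$. Otherwise $\sum_b(\pi'_b)^2/m_{gb}\le1/s_g(1)$ and $d_{0,gb}^2\le z_g^2(\pi'_b)^2+4q_{gb}^2$. Therefore

$$\|d_0\|_*\le\rho_0:=r_1+2\sigma.$$

For $0\le k<K$ define

$$\alpha_k=4\rho_k2^{-k/2},\qquad\eta_k=\Big(\sum_{j=k}^{K-1}\alpha_j\Big)^{-1}\le\frac1{\alpha_k},$$

and let $\eta_K=0$.

*Step 3: the rule.* There are $N=\lceil m/8\rceil$ rounds. In each round a cell $(g,b)$ is drawn independently with probability $m_{gb}/m$. A group is *open* as long as each of its cells $(g,b)$ has been drawn fewer than $\lfloor m_{gb}/2\rfloor$ times.

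If the drawn group was open at the start of the round, read the next unused payoff $x$ of the drawn cell and define the linear functional

$$\xi(d)=\omega_gd_{gb}\,x/m_{gb}.$$

Otherwise let $\xi=0$. Then update all weights simultaneously by

$$w_k\leftarrow w_k\big(1+y_k+\eta_k\xi(v_k-u_k)\big),\qquad y_k=\sum_{i<k}\eta_i\,\xi(u_{i+1}-u_i).\tag{7}$$

By (4) and (6), $\sum_{1\le k<K}\eta_k|\xi(d_k)|\le\frac14$. Also $\eta_0|\xi(d_0)|\le\eta_0\|d_0\|_*\le\frac14$. With (5) this shows that $|y_k|\le\frac12$ and that the weights stay positive. Downward induction on $k$, using (5), shows that (7) multiplies $P_k$ by $1+y_k$. Since $y_0=0$, the weights still sum to one.

The current policy $p$ starts at $q$ and follows $u_0$ in the open groups. When a group closes, its component of $p$ is fixed at its value after that round's update. The rule outputs $p$ after round $N$.

*Step 4: the rule does not guess.* Let $\langle\cdot,\mu\rangle'$ denote the sum defining $\langle\cdot,\mu\rangle$ restricted to the groups open at the start of a round. Conditional on the past,

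$$E\xi(d)=\langle d,\mu\rangle'/m,\qquad E\xi(d)^2\le\|d\|_*^2/m.\tag{8}$$

By (5) and (7), the change in $u_0$ is $\sum_{k<K}\eta_k\frac{w_kP_{k+1}}{P_k}\xi(d_k)\,d_k$. So the conditional expected change in $\langle p,\mu\rangle$ is

$$\frac1m\sum_{k<K}\eta_k\frac{w_kP_{k+1}}{P_k}\big(\langle d_k,\mu\rangle'\big)^2\ge0.$$

Thus $E\langle p,\mu\rangle$ never decreases, and the rule is non-guessing.

*Step 5: regret.* Let

$$\Phi=\sum_{k<K}\alpha_k\ln P_{k+1},\qquad\Lambda=\sum_{k<K}\alpha_k2^k\le12\sum_L\sqrt L\,r_L+8\sigma.$$

We always have $\Phi\le0$. Initially $P_{k+1}\ge2^{-2^{k+1}}$, so $\Phi\ge-\frac32\Lambda$.

The choice of $\eta_k$ makes the following sum telescope:

$$\sum_{k<K}\alpha_ky_{k+1}=\sum_{i<K}\xi(u_{i+1}-u_i)=\xi(v_K-u_0).$$

By (5), (8) and Minkowski's inequality, conditional on the past,

$$\big(mEy_{k+1}^2\big)^{1/2}\le\sum_{i\le k}\eta_i\rho_i\le\tfrac14\sum_{i\le k}2^{i/2}\le2^{k/2}.$$

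Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, the conditional expected change in $\Phi$ is at least $(\langle v_K-u_0,\mu\rangle'-\Lambda)/m$. Summing over rounds, the average of $E\langle v_K-u_0,\mu\rangle'$ is at most $\Lambda(1+\frac{3m}{2N})\le13\Lambda$.

The number $U$ of draws of cell $(g,b)$ satisfies $E2^U\le e^{m_{gb}/8+1}$. Hence

$$P\big(U\ge\lfloor m_{gb}/2\rfloor\big)\le e^{m_{gb}/8+1}\,2^{-(m_{gb}-1)/2}\le4e^{-m_{gb}/5}.$$

So the expected population share of closed groups never exceeds $4\chi$. The average over rounds of $E\langle v_K-p,\mu\rangle$ is therefore at most $13\Lambda+4\chi$. By Step 4 its final value is no larger.

Finally, $\langle t-v_K,\mu\rangle\le\sum_g\omega_g(1-z_g)$. Adding the two bounds proves the claim. ■

### 7.2 Proof of the Upper Bounds

The candidate is nominated by a standard penalized comparison. In a single group, let $\hat\mu_b$ be the average of the last $\lceil m_b/2\rceil$ payoffs of action $b$. These are independent of the data used in Proposition 14.

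**Lemma 15** *Let $\beta_b\in(0,1]$, $\gamma_b\in\mathbb R$ and $\tau_b=\sqrt{\ln(1/\beta_b)/m_b}$. If $\hat a$ maximizes $\hat\mu_b-\tau_b-\gamma_b$, then for every $a$*

$$E(\mu_{\hat a}-\gamma_{\hat a})\ge\mu_a-\gamma_a-\tau_a-\sum_b\beta_b/\sqrt{m_b}.$$

**Proof.** By the choice of $\hat a$,

$$\mu_{\hat a}-\gamma_{\hat a}\ge\hat\mu_a-\tau_a-\gamma_a-\sum_b(\hat\mu_b-\mu_b-\tau_b)_+.$$

Hoeffding's inequality gives $E(\hat\mu_b-\mu_b-\tau_b)_+\le\int_{\tau_b}^\infty e^{-m_bx^2}dx\le\beta_b/\sqrt{m_b}$. ■

**Proof (of the upper bound in Theorem 11).** Apply Lemma 15 in each group with $\gamma=0$ and $\beta_{(j)}=(j+1)^{-2}$. The expected regret in group $g$ is at most $3B_g$. So the nominated policy $\hat t$ satisfies

$$E\langle\hat t,\mu\rangle\ge\max_t\langle t,\mu\rangle-3B.$$

Let $\lambda=\min\{1,\varepsilon/(3B)\}$ and $q^t=(1-\lambda)q+\lambda t$. Run the rule of Proposition 14 with candidate $\hat t$ and pseudo prior $q^{\hat t}$. Conditioning on $\hat t$ shows that the expected payoff is at least

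$$(1-\lambda)\langle q,\mu\rangle+\lambda E\langle\hat t,\mu\rangle\ge\langle q,\mu\rangle-\varepsilon.$$

So the rule is $\varepsilon$-non-guessing under $q$.

A camp $S$ containing $t_g$ has $q_g^t(S)\ge\max\{q_g(S),\lambda\}$. Replacing $q$ by $q^t$ therefore weakly raises $s_g(L)$, and makes it infinite unless $2^L\varepsilon\le3B$. Hence the price of $t$ under $q^t$ at tolerance zero is at most $\Gamma_t(\varepsilon)$. By (3), which holds for every pseudo prior, maximal regret is at most

$$3B+156\big(\max_t\Gamma_t(\varepsilon)+6B\big).\qquad\blacksquare$$

**Proof (of Theorem 5(ii)).** Apply Lemma 15 with $\beta_b=q_b^2$ and $\gamma_b=156(\Gamma_b+\sigma+\chi)$, and then run $f^{\hat a}$. This rule is non-guessing, and its expected payoff is at least $E(\mu_{\hat a}-\gamma_{\hat a})$.

Since $\sum_bq_b^2/\sqrt{m_b}\le\sigma$, its regret against $a$ is at most $\gamma_a+\min\{1,\tau_a\}+\sigma$. If $q_a\le\frac12$ then $\min\{1,\tau_a\}\le3\Gamma_a$ by (1). If $q_a>\frac12$ then $\tau_a\le3\sigma$. ■

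### 7.3 Proof of the Lower Bounds

We only use binary environments with all means in $[\frac14,\frac34]$, and identify them with their mean vectors. For a camp $S$ let $\iota(S)=\mathbf 1_S$ if $m(S)\le m(A\setminus S)$, and $\iota(S)=\mathbf 1_S-\mathbf 1$ otherwise. Adding $\delta\iota(S)$ to the means gives $S$ a lead of $\delta$, and $\|\iota(S)\|^2=s(S)$.

**Lemma 16** *Let $\varphi$ be a function of the data with values in $[0,1]$.*

*(i) $E_{\mu'}\varphi\le2^{4\|\mu'-\mu\|^2}\sqrt{E_\mu\varphi}$.*

*(ii) If $\|\mu'-\mu\|\le\frac14$ and $E_\mu\varphi\le\frac12$, then $E_{\mu'}\varphi\le\frac56$.*

**Proof.** The second moment of the likelihood ratio under $\mu$ is

$$\prod_{g,b}\Big(1+\frac{(\mu'_{gb}-\mu_{gb})^2}{\mu_{gb}(1-\mu_{gb})}\Big)^{m_{gb}}\le e^{\frac{16}3\|\mu'-\mu\|^2}\le2^{8\|\mu'-\mu\|^2}.$$

The Cauchy–Schwarz inequality gives (i). For (ii), apply (i) to $1-\varphi$ with $\mu$ and $\mu'$ exchanged. This gives $E_{\mu'}(1-\varphi)\ge2^{-5/2}>\frac16$. ■

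The next lemma is a version of Theorem 1 of Xiao et al. (2021) for bounded payoffs and groups.

**Lemma 17** *Every rule satisfies $R(f)\ge B/48$.*

**Proof.** Consider one group, and let $j$ attain the maximum in the definition of $B$. Start from the environment in which all means are $\frac12$.

Suppose $j\ge16$. One of the $j$ least observed actions is chosen with probability at most $1/j$. Raise its mean by

$$\tfrac14\min\Big\{1,\sqrt{(\log_2j)/m_{(j)}}\Big\}\ge B/4.$$

By Lemma 16(i) it is now chosen with probability at most $j^{-1/4}\le\frac12$. So regret is at least $B/8$.

Suppose $j<16$. Either $\{(1)\}$ or its complement is a camp $S$ chosen with probability at most $\frac12$. Add $\delta\iota(S)$ with $\delta=1/(4\sqrt{m_{(1)}})\ge B/8$. By Lemma 16(ii), regret is at least $B/48$.

These environments belong to a finite set that does not depend on the rule. By the minimax theorem there is a prior on this set under which every rule has expected regret at least $B/48$. With several groups, draw their environments independently from these priors. Data from other groups is then only a source of randomization, and regret is additive across groups. ■

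**Proposition 18** *Let $f$ be $\varepsilon$-non-guessing under $q$, let $t$ be a pure policy and write $\Gamma=\Gamma_t(\varepsilon)$. If $\varepsilon=0$ or $\Gamma\ge64B$, then $R_t(f)\ge\Gamma/2400$.*

**Proof.** Assume $\Gamma>0$. Only the finitely many levels that can contribute to (2) are considered.

*Step 1: directions.* By Cauchy–Schwarz, $\sqrt L\,r_L(z)$ is the maximum of $\sum_g\omega_gz_g\delta_{gL}$ over $\delta_{gL}\ge0$ with $\sum_gs_g(L)\delta_{gL}^2\le L$. Here $\delta_{gL}=0$ when $s_g(L)=\infty$, and such terms are omitted. The minimax theorem turns (2) into

$$\Gamma=\max_\delta\sum_g\omega_g\min\Big\{1,\sum_L\delta_{gL}\Big\}.$$

Choose a maximizer, and scale it down in each group where necessary so that $\sum_L\delta_{gL}\le1$. With $D_L=\sum_g\omega_g\delta_{gL}$ we have $\Gamma=\sum_LD_L$.

Let $S_{gL}$ attain $s_g(L)$, and let $h_L$ be the vector whose component in group $g$ is $\delta_{gL}\iota(S_{gL})$. For $D_L>0$ define

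$$\psi_L(p)=\frac1{D_L}\sum_g\omega_g\delta_{gL}\,p_g(S_{gL})\in[0,1].$$

Then, for all policies $p$ and $p'$,

$$\|h_L\|\le\sqrt L,\qquad\psi_L(q)\le2^{-L},\qquad\psi_L(t)=1,\qquad\langle p-p',h_L\rangle=D_L\big(\psi_L(p)-\psi_L(p')\big).\tag{9}$$

Also $\sum_L|h_L|\le1$ coordinatewise, so all environments below have means in $[\frac14,\frac34]$. Since $\psi_L(F^\mu)=E_\mu\psi_L(f)$, Lemma 16 applies to $\psi_L(F^\mu)$.

*Step 2: low levels.* We have $\delta_{gL}\le\sqrt{L/m_{g,(1)}}$, so (3) gives $\sum_{L\le16}D_L\le23B$.

Suppose that $\sum_{L\le16}D_L>\frac25\Gamma$. Then $\Gamma<64B$, so $\varepsilon=0$, and some $L\le16$ has $D_L\ge\frac2{25}\Gamma$. In the environment $\frac12-\frac1{32}h_L$, not guessing implies $\psi_L(F)\le\psi_L(q)\le\frac12$. By Lemma 16(ii), $\psi_L(F)\le\frac56$ in the environment $\frac12+\frac1{32}h_L$. Regret against $t$ there is at least $D_L/192\ge\Gamma/2400$.

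From now on assume $\sum_{L\le16}D_L\le\frac25\Gamma$.

*Step 3: a chain of environments.* The levels $L\ge32$ with $D_L<\Gamma/L$ contribute at most $\Gamma/16$ in total. So the other levels $L\ge32$ contribute at least $\Gamma/2$. Sort them by $\log_2L$ modulo 4 and let $\mathcal L$ be the class that contributes most. Then $\sum_{L\in\mathcal L}D_L\ge\Gamma/8$, and distinct members of $\mathcal L$ differ by a factor of at least 16.

With all sums running over $\mathcal L$, define

$$\mu^L=\tfrac12+\tfrac1{16}\Big(\sum_{L'>L}h_{L'}-h_L\Big)\quad(L\in\mathcal L),\qquad\mu^*=\tfrac12+\tfrac1{16}\sum_{L'}h_{L'}.$$

Say that an environment *follows* $L$ if it is $\mu^*$ or $\mu^{L''}$ with $L''<L$. We claim that, for each $L\in\mathcal L$,

$$\psi_L(F^\mu)\le2^{-L/4}\quad\text{for every $\mu$ that follows }L.\tag{10}$$

We prove this by downward induction. Assume (10) for all $L'>L$ in $\mathcal L$, and let $F=F^{\mu^L}$. The environment $\mu^L$ follows each such $L'$, and $L'\ge16L$. So the condition $\langle F-q,\mu^L\rangle\ge-\varepsilon$ and (9) give

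$$D_L\big(\psi_L(F)-\psi_L(q)\big)\le16\varepsilon+\sum_{L'>L}D_{L'}\psi_{L'}(F)\le16\varepsilon+\Gamma2^{-4L}.$$

We have $16\varepsilon\le\Gamma2^{-L}$, either because $\varepsilon=0$, or because $2^L\varepsilon\le3B$ and $\Gamma\ge64B$. Since $D_L\ge\Gamma/L$ and $L\ge32$,

$$\psi_L(F)\le(1+2L)2^{-L}\le2^{-3L/4}.$$

If $\mu$ follows $L$, then

$$\|\mu-\mu^L\|\le\tfrac1{16}\Big(2\sqrt L+\sum_{L''<L}\sqrt{L''}\Big)\le\tfrac7{48}\sqrt L,$$

so $4\|\mu-\mu^L\|^2\le L/8$. Lemma 16(i) gives $\psi_L(F^\mu)\le2^{L/8-3L/8}$, which is (10).

*Step 4: regret.* The environment $\mu^*$ follows every $L\in\mathcal L$. By (9) and (10),

$$\langle t-F^{\mu^*},\mu^*\rangle=\tfrac1{16}\sum_{L\in\mathcal L}D_L\big(1-\psi_L(F^{\mu^*})\big)\ge\Gamma/256.\qquad\blacksquare$$

**Proof (of the remaining claims).** Theorem 5(i) is Proposition 18 with one group and $\varepsilon=0$.

For Theorem 11, Lemma 17 gives $R(f)\ge cB$. It also gives $R(f)\ge c\,\Gamma_t(\varepsilon)$ when $\Gamma_t(\varepsilon)<64B$, and Proposition 18 covers the other case. This proves the lower bound.

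The first statement of Theorem 4 is Theorem 11 with one group. For the second we show that $B\le C\max_a\Gamma_a$. If $j\ge2$, one of the $j$ least observed actions has $q_a\le1/j$, and (1) gives

$$\Gamma_a\ge\tfrac12\min\Big\{1,\sqrt{(\log_2j)/m_{(j)}}\Big\}.$$

For $j=1$, either $\{(1)\}$ or its complement has weight at most $\frac12$. Each action $a$ in that camp has $\Gamma_a\ge1/\sqrt{m_{(1)}}$. ■
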